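# Rigidity of exact shortcuts for three or more harmonically confined soft Brownian particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interacting Brownian particles in a harmonic trap can be driven between equilibrium states in a finite time by varying only the bath temperature. We determine what remains of this possibility for $N$ identical overdamped particles that interact, in any dimension. The temperature may be any bounded measurable function of time that stays away from zero. The external force may be any time-dependent field that is linear up to a bounded smooth part. For bounded, sufficiently regular pair potentials that decay at infinity, we prove that an exact connection conserves the excess free energy in units of $k_BT$. For monotone repulsion, however weak, this already rules out a thermal brachistochrone. Our main result concerns $N\ge3$ and soft potentials of finite range that vanish like a power $\alpha\ge2$ at the cutoff. In that case the exact connections, of any duration, are precisely the rigid motions at constant temperature. The same rigidity holds in a sufficiently large periodic box for protocols that are piecewise analytic in time.

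## 1 Introduction

A shortcut takes a system from one equilibrium state to another in a finite time, whereas plain relaxation needs an infinite one. For a single Brownian particle, shortcuts have been built by modulating the trap [2, 3] and by engineering the temperature of the bath [4, 5]. Ref. [6] reviews the subject.

Patrón, Prados and Plata [1] found the fastest thermal shortcut, or thermal brachistochrone, of an overdamped oscillator in $d$ dimensions. Its duration jumps by a finite amount whenever a degeneracy between elastic constants is lifted, however slightly. Their solution also covers any number of non-interacting particles. An interaction is another small perturbation that brings new relaxation modes into play. It is natural to ask what it costs, and whether further experimental controls can cover that cost.

The available constructions leave this open. One may add an auxiliary potential on the whole configuration space [3], but this is in general a many-body potential, while an external field acts on each particle separately. Hydrodynamically coupled particles have been treated when their dynamics is linear [7]. For non-quadratic interactions there are approximate and numerical approaches [8, 9]. On the negative side, it has been observed that anharmonic power-law traps do not preserve the Boltzmann form at all times [10]. This does not exclude a shortcut, whose intermediate states are free.

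Counting controls against modes does not settle the matter either. The classical obstruction to bilinear control [11] shows that reachable sets are small, but does not decide whether a given target belongs to them. In fact, a single scalar control can steer certain Fokker–Planck equations exactly to equilibrium, although they have infinitely many modes [12].

Here we control both the temperature and the external force, and prove three results. The precise assumptions are in section 2.

1. For soft decaying interactions, in traps that are harmonic up to a bounded force, an exact connection conserves the excess free energy in units of $k_BT$ (Theorem 1).
2. In the same traps, take $N\ge3$ and a soft finite-range interaction that vanishes like a power $\alpha\ge2$ at its cutoff. Then the only exact connections are rigid motions at constant temperature (Theorem 2). No regularity in time is assumed, so protocols with infinitely many switchings are included.
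3. For these interactions and $N\ge 3$, only translations at constant temperature are possible in a large periodic box, among protocols that are piecewise analytic in time (Theorem 3).

Thus, under the assumptions of Theorem 2, an arbitrarily weak interaction makes it impossible to heat, cool or compress the system exactly in any finite time. We know of no earlier result of this kind.

The proof shows that, along an exact connection, separated particles must be exactly uncorrelated at all intermediate times. This step uses the backward uniqueness theorem of Escauriaza, Seregin and Šverák [13], in the form given by Wu and Zhang [14]. A chain of three particles in contact is then a corner of the region where correlations live. The principle that a source at a corner must radiate, and its proof by exponential test functions, come from scattering theory [15, 16]. Our blow-up estimate follows a standard method for free boundaries [17], whose link with non-scattering was developed in [18].

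Section 2 describes the model and section 3 derives the conservation law. Section 4 classifies the shortcuts for finite-range interactions, and section 5 treats the periodic box. Consequences and limitations are discussed in section 6. Three technical estimates are proved in the appendices.

## 2 The Model

We consider $N$ identical particles with positions $X=(x_1,\dots,x_N)$, $x_i\in\mathbb R^d$, $d\ge1$. With the friction coefficient and $k_B$ set to unity,

$$\dot x_i=F(x_i,t)-\nabla_iV_N(X)+\sqrt{2T(t)}\,\eta_i(t),\qquad V_N=\sum_{i<j}\Phi(x_i-x_j),\tag{1}$$

where the $\eta_i$ are independent unit white noises and $\Phi(x)=\phi(|x|)$.

A *protocol* is a pair $(T,F)$, measurable in $t\in[0,t_f]$, such that

$$0<T_{\min}\le T(t)\le T_{\max}<\infty,\qquad F(x,t)=-K(t)x+g(x,t).\tag{2}$$

The matrix $K(t)$ is bounded. The field $g$ is smooth in $x$, and it is bounded together with each of its $x$-derivatives. The bounds and the duration $t_f$ are arbitrary, and $F$ need not be conservative or confining.

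A *trap* is a potential $U(x)=\frac12x\cdot Kx+\tilde U(x)$, with $K$ positive definite and all derivatives of $\tilde U$ of order at least one bounded. The equilibrium state $(U,T)$ of $n$ particles has density

$$P_n^{\rm eq}=\frac{e^{-V_n/T}}{Z_n(U,T)}\prod_{i=1}^n\rho^{\rm eq}(x_i),\qquad \rho^{\rm eq}=\frac{e^{-U/T}}{\int e^{-U/T}}.\tag{3}$$

Thus $-\ln Z_n$ is the excess free energy in units of $T$. A protocol *connects* $(U_0,T_0)$ to $(U_f,T_f)$ if the solution of (1) that starts in the first state is in the second at time $t_f$. The corresponding densities $\rho^{\rm eq}$ are denoted by $\rho_0$ and $\rho_f$.

We use two classes of interactions.

**(A) Soft and decaying.** $\Phi$ is $C^1$, and it is $C^2$ off finitely many spheres. The quantity $|\Phi|+(1+|x|)|\nabla\Phi|+|\nabla^2\Phi|$ is bounded and tends to zero at infinity.

**(B) Soft and of finite range.** $\Phi$ satisfies (A) and vanishes for $|x|\ge R$. Near $|x|=R$,

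$$\Phi(x)=\varphi(R-|x|),\qquad\varphi(s)=a(s)\,s_+^\alpha,\qquad\alpha\ge2,$$

with $a$ smooth and $a_0=a(0)\ne0$.

Class (B) contains harmonic and Hertzian spheres and the Weeks–Chandler–Andersen potential, once each is rounded off in an arbitrarily small ball about the origin. There is no condition on the sign or the strength of $\Phi$.

The theorems are stated in the time of Eq. (1). In their proofs we use the new time $\int_0^tT$, again called $t$, and put $\beta=1/T$ and $f=\beta F$. The protocol is prolonged by $(T_0,-\nabla U_0)$ for $t<0$ and by $(T_f,-\nabla U_f)$ for $t>t_f$. For every $n\le N$, let $P_n$ be the density of $n$ particles that start in $(U_0,T_0)$ and are driven by this same protocol:

$$\partial_tP_n=\nabla\cdot(\nabla P_n-fP_n+\beta P_n\nabla V_n).\tag{4}$$

Here a one-particle field such as $f$ stands for $(f(x_1,t),\dots,f(x_n,t))$. The drift is Lipschitz in $X$. By standard theory [19], $P_n$ is therefore bounded on bounded time intervals and lies in $W^{2,1}_{p,\rm loc}$ for every finite $p$. Solutions are understood in this class.

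We compare the system with the ideal one by setting

$$\rho=P_1,\qquad\ell=\nabla\ln\rho,\qquad v=f-\ell,\qquad h_n=\frac{Z_n(U_0,T_0)\,P_n}{\prod_i\rho(x_i,t)}.\tag{5}$$

Then $\partial_t\rho+\nabla\cdot(v\rho)=0$, so $v$ is the velocity field of the ideal gas. Substitution in (4) gives

$$\mathcal D_nh_n=0,\qquad \mathcal D_nh\equiv\partial_th+v\cdot\nabla h-(\nabla+\ell)\cdot(\nabla h+\beta h\nabla V_n).\tag{6}$$

Also $h_1\equiv1$, and $h_n=e^{-\beta_0V_n}$ for $t\le0$. The following estimate is proved in Appendix A.

**Lemma 1.** *Uniformly in $t\in[0,t_f]$, the density $\rho$ is smooth in $x$ with locally bounded derivatives, $\rho\ge e^{-C(1+|x|^2)}$, and $|\ell|\le C(1+|x|)$.*

## 3 Shortcuts for decaying interactions

**Theorem 1.** *Assume (A) and $N\ge2$. If a protocol (2) connects $(U_0,T_0)$ to $(U_f,T_f)$ for $N$ particles, it also does so for every number $n\le N$ of particles, and*

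$$Z_n(U_0,T_0)=Z_n(U_f,T_f),\qquad n=2,\dots,N.\tag{7}$$

The reason is that a particle found very far away at time $t_f$ was very far away throughout the protocol.

**Lemma 2.** *Let $n\ge2$ and fix $X'=(x_1,\dots,x_{n-1})$. Then $h_n(X',x_n,t_f)\to h_{n-1}(X',t_f)>0$ as $|x_n|\to\infty$.*

*Proof.* Equation (6) reads $\partial_th_n=\Delta h_n+b\cdot\nabla h_n+ch_n$, where

$$b=\ell-v+\beta\nabla V_n,\qquad c=\beta(\Delta V_n+\ell\cdot\nabla V_n).$$

By Lemma 1, $b$ is locally Lipschitz in $X$, and

$$|b_i|\le C(1+|x_i|),\qquad |c|\le C(1+|X|),\qquad h_n\le e^{C(1+|X|^2)}.$$

Let $dY=b(Y,t_f-r)\,dr+\sqrt2\,dB$ with $Y(0)=X$, where $B$ is a Brownian motion. Put $B_i^*=\sup_{r\le t_f}|B_i(r)|$. Gronwall's inequality, used forwards and backwards, gives

$$\sup_r|Y_i|\le C(1+|x_i|+B_i^*),\qquad\inf_r|Y_i|\ge|x_i|/C-1-B_i^*.\tag{8}$$

We have the Feynman–Kac formula

$$h_n(X,t_f)=\mathbb E\exp\Big[-\beta_0V_n(Y(t_f))+\int_0^{t_f}c(Y(r),t_f-r)\,dr\Big].\tag{9}$$

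Indeed, the Itô–Krylov formula [19] shows that $h_n(Y(r),t_f-r)\exp\int_0^rc$ is a non-negative local martingale. By the bounds above, its supremum over a short time step is integrable, and the length of the step does not depend on the starting point. Chaining the steps with the Markov property gives (9). In particular $h_n>0$.

Now let $|x_n|\to\infty$ with $B$ fixed. By (8), $Y_1,\dots,Y_{n-1}$ stay bounded and $|Y_n|\to\infty$ uniformly in $r$. The force exerted by particle $n$ tends to zero, so the other particles converge uniformly to the $(n-1)$-particle process.

The terms of $c$ that involve particle $n$ are bounded by

$$C\sum_{i<n}(1+|Y_i|)\Big[|\nabla^2\Phi(y)|+(1+|y|)|\nabla\Phi(y)|\Big]_{y=Y_i-Y_n},$$

which tends to zero by (A). The time integrals of the other terms converge, because the limit process spends zero time on the spheres where $\nabla^2\Phi$ may jump. The integrand of (9) is dominated by $\exp[C(1+|X'|+\sum_{i<n}B_i^*)]$, so we may pass to the limit. ∎

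*Proof of Theorem 1.* Put $q=\rho_f/\rho(\cdot,t_f)$. For $n=N$, the hypothesis says that

$$h_n(X,t_f)=A_n\,e^{-\beta_fV_n}\prod_{i\le n}q(x_i)$$

with a constant $A_n>0$. By Lemma 2, $q$ has a finite positive limit $q_\infty$ at infinity, and the same formula holds for $n-1$ with $A_{n-1}=A_nq_\infty$.

Descending to $h_1=1$, we find that $q$ is constant. Both densities are normalised, so $q=1$ and every $A_n=1$. Hence

$$\rho(\cdot,t_f)=\rho_f,\qquad h_n(\cdot,t_f)=e^{-\beta_fV_n},\qquad n\le N.\tag{10}$$

Since $P_n(\cdot,t_f)$ has integral one, (5) and (10) give (7) and identify $P_n(\cdot,t_f)$ with the final equilibrium state. ∎

Consider the setting of Ref. [1], where $U_0=U_f=\frac12x\cdot Kx$. Then

$$Z_2=\mathbb E\exp\big[-\phi(\sqrt T\,|\xi|)/T\big],$$

where $\xi$ is a centred Gaussian vector with covariance $2K^{-1}$. If $\phi$ is non-increasing and not identically zero, $Z_2$ increases strictly with $T$. For such an interaction of class (A), and any $N\ge2$, no protocol (2) connects two different temperatures.

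## 4 Shortcuts for finite-range interactions

Equation (7) imposes only finitely many conditions, and it does not restrict closed cycles. For finite-range interactions the exact connections can be listed completely.

**Theorem 2.** *Assume (B) and $N\ge3$. A protocol (2) connects $(U_0,T_0)$ to $(U_f,T_f)$ if and only if both of the following hold.*

*(i) $T(t)=T_0=T_f$ for almost every $t$.*

*(ii) There is a Lipschitz family of rigid motions $\mathcal R_t$ of $\mathbb R^d$, starting at the identity, such that $U_f=U_0\circ\mathcal R_{t_f}^{-1}+{\rm const}$ and, for almost every $t$,*

$$F(x,t)=-\nabla\big[U_0(\mathcal R_t^{-1}x)\big]+\dot{\mathcal R}_t\mathcal R_t^{-1}x.\tag{11}$$

*If $F$ is conservative, the $\mathcal R_t$ are translations.*

Sufficiency is immediate. Since $V_N$ is invariant under rigid motions, the initial density transported by $\mathcal R_t$ solves the Fokker–Planck equation with the force (11).

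In sections 4.1–4.4 we assume that the connection is achieved. By (10), $\rho$ and the $h_n$ are stationary outside $[0,t_f]$. Local bounds in space are therefore uniform in $t\in\mathbb R$.

### 4.1 Separated particles

We use two published results.

*Backward uniqueness* (a special case of [14, Theorem 1.1], with time reversed). Let $H$ be a half-space, and let the symmetric matrix $A(t)$ be Lipschitz and uniformly positive definite. Suppose that $w$ is bounded and

$$|\partial_tw-\nabla\cdot(A\nabla w)|\le C(|w|+|\nabla w|)\quad\text{in }H\times[0,t_f].$$

If $w(\cdot,t_f)=0$, then $w\equiv0$. No boundary condition is required.

*Unique continuation* [20]. Let $w$ solve $\partial_tw=\Delta w+b\cdot\nabla w+cw$ in $O\times I$, where $O$ is open and connected and $b,c$ are locally bounded. If $w$ vanishes on $O'\times I$ for a non-empty open $O'\subset O$, then $w\equiv0$.

**Lemma 3.** *At all times, $h_2=1$ when $|x_1-x_2|\ge R$. Likewise $h_3=h_2(x_2,x_3)$ when $|x_1-x_2|\ge R$ and $|x_1-x_3|\ge R$, and similarly for permutations.*

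*Proof.* We treat $n=2$ and then $n=3$. Let $O$ be the open set where some particle is farther than $R$ from all the others. It contains every configuration with some $|x_i-x_j|>2R$. Put

$$w=(h_2-1)\prod_i\rho(x_i)\quad(n=2),\qquad w=\Big(h_3-\prod_{i<j}h_2(x_i,x_j)\Big)\prod_i\rho(x_i)\quad(n=3).$$

Where particle 1 is isolated, $w=Z_nP_n-Z_{n-1}\,\rho(x_1)P_{n-1}$, with the $Z$'s taken in the initial state. For $n=3$ this uses the case $n=2$. Hence $w$ is a bounded solution of (4) in $O$. It vanishes at $t_f$ by (10).

Change variables by $x_i=M(t)y_i$, where $\dot M=-\beta KM$ and $M(0)$ is the identity. This removes the linear part of the drift. The new equation has diffusion matrix $M^{-1}M^{-\mathsf T}$ for each particle, which is Lipschitz in $t$, and bounded lower-order coefficients.

For large $R_1$ and every unit vector $e$, the half-space $e\cdot(y_i-y_j)>R_1$ corresponds to points of $O$ at all times in $[0,t_f]$. Backward uniqueness gives $w=0$ there. So $w$ vanishes whenever some $|x_i-x_j|$ is large enough.

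The dilations $X\mapsto\lambda X$, $\lambda\ge1$, join every point of $O$ to such configurations within $O$. Unique continuation gives $w=0$ in $O$, and continuity gives the statement. ∎

### 4.2 Two particles in contact

A solution that vanishes on one side of a hyperplane is as small as its source allows. Let $\mathcal Q_r=\{|X|<r,\ |t|<r^2\}$.

**Lemma 4.** *Let $\nu\ge0$ and $\delta=|X|+|t|^{1/2}$. Suppose that, in $\mathcal Q_{r_0}$,*

$$|w|\le M,\qquad|\partial_tw-\Delta w|\le M(|\nabla w|+|w|+\delta^\nu),$$

*and that $w=0$ whenever $X$ lies in a fixed half-space whose boundary contains the origin. Then $|w|\le C\delta^{\nu+2}$ and $|\nabla w|\le C\delta^{\nu+1}$ in $\mathcal Q_{r_0/2}$. The constant depends only on $M$, $\nu$, $r_0$ and the dimension.*

The proof is in Appendix B.

Near contact, we describe a pair by its overlap $s$ and by $z=(x,e)$, where

$$x_2=x,\qquad x_1=x+(R-s)e,\qquad|e|=1.$$

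For $d=1$, $e=\pm1$. We have $\nabla s=(-e,e)$, so

$$\Delta=2\partial_s^2+\mathcal A_1\partial_s+\mathcal A_2,\tag{12}$$

where $\mathcal A_m$ is a differential operator in $z$ of order at most $m$, with coefficients smooth in $(s,z)$. All estimates below are for small $|s|$ and for $z$ in a compact set. We read $s_+^0$ as the indicator of $s>0$.

The ideal flow changes the overlap at the rate

$$\sigma=v\cdot\nabla s=e\cdot\big[v(x)-v(x+(R-s)e)\big]=\sigma_0+\sigma_1s+O(s^2),$$

where

$$\sigma_0=e\cdot[v(x)-v(x+Re)],\qquad\sigma_1=e\cdot Dv(x+Re)\,e.\tag{13}$$

The statement $\sigma_0=0$ will mean that this holds for almost every $t$ and all $z$.

For $0\le\gamma\le2$, we say that *$H_\gamma$ holds* if

$$|\beta(t)-\beta(t')|\le C|t-t'|^{\gamma/2}$$

and, when $\gamma>1$, also $\sigma_0=0$. Every protocol satisfies $H_0$.

**Lemma 5.** *Assume $H_\gamma$. Fix $t_0$, and put $\beta_*=\beta(t_0)$, $w=h_2-e^{-\beta_*\varphi(s)}$ and $\delta=s_++|t-t_0|^{1/2}$. Then, uniformly in $t_0$,*

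$$|w|\le C\delta^{\alpha+\gamma},\qquad|\nabla w|\le C\delta^{\alpha+\gamma-1}.$$

*Proof.* From (6),

$$\begin{aligned}\mathcal D_2w&=\beta_*\varphi'e^{-\beta_*\varphi}\sigma+(\beta-\beta_*)(\nabla+\ell)\cdot(e^{-\beta_*\varphi}\nabla\varphi)\\&=\beta_*\varphi'e^{-\beta_*\varphi}\sigma+(\beta-\beta_*)\big[2a_0\alpha(\alpha-1)s_+^{\alpha-2}+O(s_+^{\alpha-1})\big].\end{aligned}\tag{14}$$

Under $H_\gamma$, both terms are $O(\delta^{\alpha+\gamma-2})$ for small $\delta$. By Lemma 3, $w$ vanishes on the half-space $e\cdot(x_1-x_2)\ge R$ for each fixed $e$. Apply Lemma 4 about each point with $s=0$ and $t=t_0$. When $\delta$ is not small, it suffices that $w$ and $\nabla w$ are bounded. ∎

A jump of the temperature would send correlations beyond the range $R$, which Lemma 3 forbids. Appendix C turns this observation into a gain of regularity.

**Lemma 6.** *Assume $H_\gamma$, and suppose that $\gamma=0$ or $\sigma_0=0$. Then, after a change on a null set of times, $\beta$ belongs to the Hölder–Zygmund class of exponent $(\gamma+1)/2$.*

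### 4.3 Three particles in contact

Define

$$G_1=\alpha\beta\sigma_0,\qquad G_2=\dot\beta+\alpha\beta\sigma_1.$$

These are real functions of $(z,t)$. The second is defined under $H_2$.

**Lemma 7.** *Let $k=1$ or $2$. If $H_k$ holds, then $G_k=0$ for almost every $t$ and all $z$.*

*Proof. Step 1: the pair current.* Put

$$\omega=h_2-e^{-\beta(t)\varphi},\qquad J=\nabla h_2+\beta h_2\nabla\varphi=\nabla\omega+\beta\omega\nabla\varphi.$$

Lemma 5 with $t_0=t$ gives

$$|\omega|\le Cs_+^{\alpha+k},\qquad|J|\le Cs_+^{\alpha+k-1},\qquad\nabla h_2=-a_0\alpha\beta\,s_+^{\alpha-1}\nabla s+O(s_+^\alpha).\tag{15}$$

The rescaled functions

$$\omega_\varepsilon=\varepsilon^{-\alpha-k}\omega(\varepsilon s,z,t),\qquad J_\varepsilon=\varepsilon^{1-\alpha-k}J(\varepsilon s,z,t)$$

are locally bounded. Along a sequence $\varepsilon\to0$ they converge locally weak-$*$ in $L^\infty$, to limits $\omega_0$ and $J_0$ that vanish for $s<0$. In $J_\varepsilon$, the $z$-derivatives of $\omega_\varepsilon$ carry a factor $\varepsilon$ and tend to zero as distributions. The term $\beta\omega\nabla\varphi$ contributes $O(\varepsilon^\alpha)$. Hence $J_0=\partial_s\omega_0\,\nabla s$.

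Equation (6) can be written as

$$(\nabla+\ell-v)\cdot J=\partial_t(h_2-1)-\beta\varphi'\sigma h_2,$$

and $h_2-1=-a_0\beta s_+^\alpha+O(s_+^{\alpha+1})$. Replace $s$ by $\varepsilon s$, multiply by $\varepsilon^{2-\alpha-k}$, and pass to the limit in distributions. The left side tends to $2\partial_s^2\omega_0$.

For $k=1$ the time derivative disappears, and the right side tends to $-a_0\alpha\beta\sigma_0s_+^{\alpha-1}$. For $k=2$ we have $\sigma_0=0$, and it tends to $-a_0(\dot\beta+\alpha\beta\sigma_1)s_+^\alpha$. In both cases, one integration in $s$ gives

$$J_0=-\frac{a_0G_k}{2(\alpha+k-1)}\,s_+^{\alpha+k-1}\,\nabla s.\tag{16}$$

*Step 2: the chain.* Add a third particle at $x_3=x+(R-s')e'$, with $\kappa=e\cdot e'<-1/2$. For small $|s|$ and $|s'|$, particles 1 and 3 are farther apart than $R$. Write $h=h_2(x_1,x_2)$, and use primes for quantities of the pair $(x_3,x_2)$. Vectors are now regarded as elements of $\mathbb R^{3d}$, so that $\nabla s\cdot\nabla s'=\kappa$.

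By Lemma 3, the function $W=h_3-hh'$ vanishes unless $s>0$ and $s'>0$. In this region of configuration space,

$$\nabla(hh')+\beta hh'\nabla V_3=h'J+hJ'.$$

The product rule and (6) then give

$$\mathcal D_3W=J\cdot\nabla h'+J'\cdot\nabla h.\tag{17}$$

By (15), the right side is $O((s_++s'_+)^{2\alpha+k-2})$. Apply Lemma 4 about each point with $s=s'=0$, at each time. This yields

$$|W|\le C(s_++s'_+)^{2\alpha+k},\qquad|\nabla W|\le C(s_++s'_+)^{2\alpha+k-1}.$$

Along a further subsequence, $\varepsilon^{-2\alpha-k}W(\varepsilon s,\varepsilon s',x,e,e',t)$ converges locally weak-$*$ to some $W_0$. This limit is supported in $s,s'\ge0$ and grows at most polynomially in $s,s'$.

Rescale (17) and multiply it by $\varepsilon^{2-2\alpha-k}$. On the left, only second derivatives in $(s,s')$ survive. On the right, each product has one factor that converges weak-$*$, by (16), and one that converges locally uniformly, by (15). Therefore

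$$-2(\partial_s^2+\kappa\,\partial_s\partial_{s'}+\partial_{s'}^2)W_0=\frac{a_0^2\alpha\beta\kappa}{2(\alpha+k-1)}\,(s_+s'_+)^{\alpha-1}\big[G_k\,s^k+G_k'\,s'^k\big].\tag{18}$$

*Step 3: the corner.* Define $\theta\in(0,\pi/4)$ by $2\cos2\theta=-\kappa$. The function $\exp(-e^{i\theta}s-e^{-i\theta}s')$ is annihilated by the operator on the left of (18), and it decays exponentially in the quadrant $s,s'\ge0$.

We may thus test (18) against this function times an arbitrary smooth compactly supported function of $(x,e,e',t)$. The left side gives zero. Since $a_0\beta\kappa\ne0$, integration over $s$ and $s'$ on the right gives

$$\Gamma(\alpha)\Gamma(\alpha+k)\big[G_ke^{-ik\theta}+G_k'e^{ik\theta}\big]=0$$

almost everywhere. As $0<k\theta<\pi/2$, the numbers $e^{\pm ik\theta}$ are linearly independent over the reals. So $G_k=G_k'=0$ almost everywhere. Every direction $e$ occurs in some chain, and $G_k$ is continuous in $z$. ∎

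### 4.4 Rigid motions

*Proof of Theorem 2.* Lemma 6 with $\gamma=0$ gives $H_1$. Lemma 7 with $k=1$ then gives $\sigma_0=0$.

Lemma 6 with $\gamma=1$ now shows that $\beta$ is Hölder continuous with exponent $3/4$, so $H_{3/2}$ holds. With $\gamma=3/2$ it shows that $\beta$ is Lipschitz, so $H_2$ holds. Lemma 7 with $k=2$ gives

$$e\cdot Dv(x,t)\,e=-\frac{\dot\beta}{\alpha\beta}\tag{19}$$

for almost every $t$, all $x$ and all unit vectors $e$.

Integrating (19) along the segment from $x$ to $x+Re$ gives $\sigma_0=R\dot\beta/(\alpha\beta)$. Hence $\dot\beta=0$ on the whole time axis, which proves (i).

By (19), $Dv$ is antisymmetric at every point. It follows that $v=\Omega(t)x+u(t)$, with $\Omega$ antisymmetric and $\Omega,u$ bounded. The flow $\mathcal R_t$ of $v$ consists of rigid motions, and the continuity equation gives $\rho=\rho_0\circ\mathcal R_t^{-1}$.

The identity $f=\ell+v$ is (11) after returning to the original time, and (10) determines $U_f$. If $F$ is conservative, $Dv$ is also symmetric, so $\Omega=0$. ∎

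### 4.5 Finite precision

**Corollary.** *Suppose that Theorem 1 or Theorem 2 excludes a connection between two given states. Fix $T_{\min}$, $T_{\max}$, and the bounds on $K$, $g$ and the derivatives of $g$. Then the time needed to come within total variation distance $\varepsilon$ of the target tends to infinity as $\varepsilon\to0$.*

*Proof.* We use the time of Eq. (1). Suppose that a sequence of protocols, all of duration at most $t_f$, has errors tending to zero. Prolong each one up to $t_f$ by $(T_f,-\nabla U_f)$. This does not increase the error, and the sequence still obeys uniform bounds.

Along a subsequence, $T$, $K$ and $g$ converge weak-$*$ to a protocol of the form (2). The path laws are tight. The coefficients are uniformly Lipschitz in space, so time integrals of the generators, applied to a test function, converge uniformly on compact sets of paths. Any limit law thus solves the martingale problem of the limit protocol, which is well posed [21]. That protocol achieves the connection exactly, a contradiction. ∎

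## 5 Shortcuts in a periodic box

Sections 3 and 4.1 rely on configurations with very distant particles. In a box, analyticity in time can play their role.

Let the particles move on $\Lambda=(\mathbb R/L\mathbb Z)^d$, interacting through the nearest image, and let $U_0$ and $U_f$ be smooth and periodic. We call a protocol *piecewise analytic* if $[0,t_f]$ splits into finitely many intervals with the following property: on each, $T>0$ and $F$ agree with functions analytic in $t$ near the closed interval. The extension of $T$ is positive, and $F$ is analytic with values in $C^m(\Lambda)$ for every $m$. This includes bang-bang protocols with finitely many switchings, and polynomial protocols.

**Theorem 3.** *Assume (B), $N\ge3$ and $L>2NR$. A piecewise analytic protocol connects $(U_0,T_0)$ to $(U_f,T_f)$ in $\Lambda$ if and only if conditions (i) and (ii) of Theorem 2 hold with translations $\mathcal R_t$.*

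*Proof.* Sufficiency is as before. For necessity, note that the change of time preserves piecewise analyticity. We now continue the last piece analytically a little beyond $t_f$.

We use the following theorem [22]. If the generators of a linear evolution equation have a common domain, depend analytically on time, and generate analytic semigroups, then its solutions are analytic in time after the initial instant. Thus $P=Z_N(U_f,T_f)P_N$ is analytic near $t_f$ with values in $W^{2,p}$, for a fixed large $p$. It is positive there. All series below are in powers of $t-t_f$.

*Step 1: one particle.* Let $\hat\rho$ be the formal series solution of the one-particle equation with constant term $\rho_f$. Where no two particles interact, the Taylor series of $P$ equals $\prod_i\hat\rho(x_i)$, because their coefficients obey the same local recursion.

Choose points $y_0=0,y_1,\dots,y_N$ at mutual distances greater than $R$. Let $P^{(i)}(x,t)$ be the value of $P$ at the configuration $(x+y_j)_{j\ne i}$, and define

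$$\ln\rho=\frac1N\sum_{i=0}^N\ln P^{(i)}-\ln P^{(0)}.\tag{20}$$

This $\rho$ is analytic in $t$ with values in $C(\Lambda)$, and its Taylor series is $\hat\rho$. It therefore solves the one-particle equation near $t_f$ in distributions. So it is smooth, and analytic with values in $W^{2,p}$.

Define $\ell$ and $v$ from this $\rho$, and put $h_N=P/\prod_i\rho(x_i)$. Then $\mathcal D_Nh_N=0$ and $h_N(\cdot,t_f)=e^{-\beta_fV_N}$.

*Step 2: removing particles.* Suppose that $h_n$ is a symmetric solution of (6), analytic near $t_f$ with values in $W^{2,p}$, with constant term $e^{-\beta_fV_n}$. Consider the set where particle $n$ is farther than $R$ from the others. There $\mathcal D_n$ acts on functions of $X'=(x_1,\dots,x_{n-1})$ as $\mathcal D_{n-1}$. By induction on the order, every Taylor coefficient of $h_n$ on this set is a function of $X'$ alone.

Since $L>2NR$, each $X'$ has a neighbourhood for which a common isolated position $y$ exists. Hence $h_{n-1}(X',t)=h_n(X',y,t)$ is well defined, and it has the properties assumed of $h_n$. The descent ends with $h_1\equiv1$. The conclusion of Lemma 3 therefore holds near $t_f$.

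*Step 3: rigidity.* Lemmas 5 and 7 are local in space and time, and Lemma 6 is not needed because $\beta$ is smooth. As in section 4.4, near $t_f$ we find $\beta=\beta_f$ and $v=\Omega x+u$. Periodicity forces $\Omega=0$.

The function $e^{-\beta_fV_N}$ then solves (6). By the recursion for the Taylor coefficients, it equals $h_N$. So, just before $t_f$, the protocol rigidly translates the final equilibrium state at temperature $T_f$.

Let $t_*$ be the infimum of the times $t\ge0$ for which this description holds on $[t,t_f]$. By continuity, the state at $t_*$ is a translate of the final state. If $t_*>0$, the argument can be repeated with $t_*$ as final time, which contradicts its definition. So the initial state is a translate of the final one.

Applying the combination (20) to both densities shows that $\rho_0$ is the same translate of $\rho_f$. Then $(\beta_0-\beta_f)V_N$ is constant, so $T_0=T_f$. ∎

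## 6 Discussion

Ref. [1] showed that an arbitrarily small anisotropy adds a finite amount to the minimum connection time. We have shown that an arbitrarily weak soft repulsion makes that time infinite. For three or more particles with an interaction of class (B), shaping the external field within the class (2) does not help. The only operation that can be completed exactly is to carry the system rigidly.

Theorem 2 also restricts Brownian heat engines. Under its assumptions, a cycle with non-constant temperature cannot pass through any equilibrium state (3) in its periodic regime, since it would connect that state to itself. Cycles built from exact shortcuts between equilibrium corners thus have no counterpart for these working substances.

Some restriction on the interaction is necessary. Harmonic springs between the particles give normal modes, to which the finite-time solution of Ref. [1] applies.

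Several questions remain open. Our classification does not cover $N=2$, hard or divergent cores, potentials that vanish to infinite order at the cutoff, or baths at zero temperature. In a box we have not treated general measurable protocols. Finally, the Corollary gives no rate. The unavoidable error may be very small, and it would be useful to know how it depends on the duration, the density and the number of particles.

## Appendix A: One-particle estimates

We prove Lemma 1. Let $dy=-f(y,t-r)\,dr+\sqrt2\,dB$ with $y(0)=x$. The Feynman–Kac formula gives

$$\rho(x,t)=\mathbb E\,e^{-S},\qquad S=-\ln\rho_0(y(t))+\int_0^t(\nabla\cdot f)(y(r),t-r)\,dr.$$

Put $B^*=\sup_{r\le t_f}|B(r)|$ and $M=1+|x|+B^*$. By Gronwall's inequality $|y|\le CM$, and each $x$-derivative of $y$ is bounded by a deterministic constant. Therefore

$$-C\le S\le CM^2,\qquad|\nabla^mS|\le C_mM\quad(m\ge1).$$

Smoothness follows by differentiating under the expectation, and the lower bound follows from Jensen's inequality.

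Let $\tilde{\mathbb E}$ be the expectation with weight $e^{-S}/\rho$. Then $|\ell|\le C\,\tilde{\mathbb E}M$. For small $\eta>0$, Jensen's inequality gives

$$e^{\eta(\tilde{\mathbb E}B^*)^2}\le\tilde{\mathbb E}\,e^{\eta B^{*2}}\le C/\rho\le e^{C(1+|x|^2)}.$$

So $\tilde{\mathbb E}B^*\le C(1+|x|)$, which proves the bound on $\ell$. ∎

## Appendix B: Order of vanishing

We prove Lemma 4. Suppose that no constant $C$ gives $\sup_{\mathcal Q_r}|w|\le Cr^{\nu+2}$ for all admissible $w$ and all $r\le r_0$. For each integer $m$, there is then an admissible $w_m$ and a largest $r_m\in(0,r_0]$ such that

$$S_m\equiv\sup_{\mathcal Q_{r_m}}|w_m|\ge m\,r_m^{\nu+2}.$$

After a rotation, all the half-spaces coincide. Since $|w_m|\le M$, we have $r_m\to0$.

Put $\tilde w_m(X,t)=w_m(r_mX,r_m^2t)/S_m$. The supremum of $|\tilde w_m|$ on $\mathcal Q_1$ is one. By maximality of $r_m$, its supremum on $\mathcal Q_2$ is at most $2^{\nu+2}$. Moreover,

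$$|\partial_t\tilde w_m-\Delta\tilde w_m|\le M\big(r_m|\nabla\tilde w_m|+r_m^2|\tilde w_m|+\delta^\nu/m\big).$$

By the interior $W^{2,1}_p$ estimates [19], a subsequence converges uniformly on $\mathcal Q_{3/2}$ to a non-zero solution of the heat equation. This solution vanishes on a half-ball at every time. Solutions of the heat equation are analytic in space, so it vanishes identically, a contradiction.

The gradient bound follows from the bound on $w$ and the interior gradient estimate, rescaled to $\mathcal Q_r$. ∎

## Appendix C: Regularity of the temperature

We prove Lemma 6. Take a smooth compactly supported function $\chi_0(x,e)$ with integral one, and put

$$\chi(x,e)=\frac1R\int_0^R\chi_0(x-re,e)\,dr.$$

Let $\langle\cdot\rangle$ denote integration over $z$ with weight $\chi$. If $\sigma_0=0$, the function $r\mapsto e\cdot v(x+re)$ has period $R$. Its average over a period is invariant under shifts, so $\langle\sigma\rangle=0$ for every $s$.

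Let $w$, $\beta_*$ and $\delta$ be as in Lemma 5. Put $y=\zeta(s)\langle w\rangle$, where $\zeta$ is a smooth cutoff with small support that equals one near $s=0$. Average (14), use (12), and integrate by parts in $z$. On the whole $(s,t)$ plane this gives

$$\partial_ty-2\partial_s^2y=2a_0\alpha(\alpha-1)(\beta-\beta_*)s_+^{\alpha-2}+E,\qquad|E|\le C\delta^{\alpha+\gamma-1},\tag{21}$$

with $E=0$ for $s<0$. The bound on $E$ is checked term by term:

- Terms containing $w$ or $\nabla w$ are controlled by Lemma 5 and by boundedness.
- The term $(\beta-\beta_*)O(s_+^{\alpha-1})$ is controlled by $H_\gamma$.
- The term containing $\langle\sigma\rangle$ is $O(s_+^{\alpha-1})$ if $\gamma=0$, and vanishes if $\sigma_0=0$.
- The remaining error from the cutoff is a multiple of $(\zeta-1)(\beta-\beta_*)s_+^{\alpha-2}$. It is supported where $s$ is bounded away from zero, and is controlled by $H_\gamma$.

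Let $m(\xi)$ be a smooth Littlewood–Paley multiplier supported in $1/2\le|\xi|\le2$, with inverse Fourier transform $\check m$. Put $\mu=(i\xi/2)^{1/2}$ with ${\rm Re}\,\mu>0$, and

$$\Psi(s,t)=\frac1{2\pi}\int m(\xi)\,\mu^{\alpha-1}e^{i\xi t-\mu s}\,d\xi.$$

This function solves $\partial_t\Psi=2\partial_s^2\Psi$ and decreases rapidly on $s\ge-1$. It also satisfies

$$\int_0^\infty s^{\alpha-2}\Psi(s,t)\,ds=\Gamma(\alpha-1)\,\check m(t).$$

Test (21) against $\Psi(\lambda s,\lambda^2(t_0-t))$, with $\lambda\ge1$. The left side gives zero, since $y$ is bounded and has compact support in $s$. The constant $\beta_*$ drops out because $\int\check m=0$. The contribution of $E$ is $O(\lambda^{-\alpha-\gamma-2})$. Hence

$$\Big|\lambda^2\int\beta(t)\,\check m(\lambda^2(t_0-t))\,dt\Big|\le C\lambda^{-\gamma-1},$$

uniformly in $t_0$. Taking $\lambda^2=2^j$, the $j$-th dyadic block of the bounded function $\beta$ is $O(2^{-j(\gamma+1)/2})$ in the supremum norm. This characterises the Hölder–Zygmund class of exponent $(\gamma+1)/2$ [23]. ∎
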